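# Forgetting All but One Waypoint: A Quasi-Polynomial Sublinear Approximation for Navigation with Missing Information, Given a Small Margin on the Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic Canadian traveller problem on arbitrary undirected $n$-vertex graphs with independently blocked edges. We give a randomized planner that runs in expected quasi-polynomial time for every fixed $\varepsilon>0$. Its expected cost is at most $n^{8/9}\,\mathrm{polylog}\,n$ times the optimum of the same problem with the odds of every edge being open divided by $e^{\varepsilon}$. If the edge lengths are polynomially bounded and all odds are perturbed by one common random factor close to 1, then with probability close to 1 the same ratio holds against the true optimum. The best published ratio we know of for general graphs is $2n+1$. The main step shows that, given the margin, everything a search has discovered is with high probability worth only logarithmically more than the best single location it has reached.

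## 1 Notations and Assumptions

We begin with the class of problems, the results and their relation to earlier work. An agent must travel from $s$ to $t\ne s$ in a simple graph with $n$ vertices, $m$ edges and edge lengths $c(e)>0$. Each edge is either open or blocked. In the language of Likhachev and Stentz [1], the location is the observed state, the edges are the hidden variables, and "open" is the clearly preferred value.

**Sensing is local and moves are reversible.** The graph is undirected. At a vertex the agent sees the true states of the incident edges, and these states never change.

**The edges are independent.** A *belief* $p$ lists the probabilities $p_e$ of being open. An edge is *undetermined* if $0<p_e<1$. We write $p^{e+}$ and $p^{e-}$ for $p$ with $p_e$ set to 1 and to 0. We assume that some $s$–$t$ path is surely open. The minimum expected cost over all policies is $w^*(p)$. The maximum probability of reaching $t$ while travelling at most $B$ is $f^*(p,B)$.

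**The benchmark has slightly worse odds.** The belief $p{\downarrow}\sigma$ is obtained by dividing the odds $p_e/(1-p_e)$ of every undetermined edge by $e^{\sigma}$. Our planner acts under $p$ and is compared with the best policy under $p{\downarrow}\varepsilon$, where $0<\varepsilon\le1$. That policy may remember and reuse everything it sees.

**Results.** Arithmetic on the input numbers is counted at unit cost.

- *Expected cost* (Theorem 6). The planner has expected cost at most $n^{8/9}(\log n/\varepsilon)^{O(1)}\,w^*(p{\downarrow}\varepsilon)$. Its expected computation time is $2^{(\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input length.
- *Short policies* (Theorem 5). Let the lengths be 1 and let $\varepsilon,\alpha>0$ be fixed. In quasi-polynomial time and $H^9\,\mathrm{polylog}\,n$ expected moves, the planner reaches $t$ with probability at least $f^*(p{\downarrow}\varepsilon,H)-\alpha$.
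- *Perturbed instances* (Corollary 1). With polynomially bounded lengths, the margin in the first result can be dropped for most common shifts of the odds.

We do not remove the margin in the worst case. The exponent $8/9$ is not optimized, and the constants are far too large for practical use.

**Earlier work.** PPCP [1] avoids the full belief space by forgetting preferred outcomes. It is proved optimal when some optimal policy never uses a hidden variable twice ([1], Theorem 9), and its analysis gives termination but no bound on running time. A bounded-suboptimal variant appears in [2]. Our environments are more special than those of [1], but we assume nothing about the optimal policy.

The Canadian traveller problem is due to Papadimitriou and Yannakakis [3]. It is tractable on directed acyclic graphs and in some disjoint-path cases [4]. Fried, Shimony, Benbassat and Wenner [5] proved it PSPACE-complete. They note that competitive algorithms, which ignore the probabilities, give the ratio $2n+1$, and they leave improvements open. Recent approximations for submodular Markov decision processes [6] concern transitions that are drawn afresh on every use. Here a blocked edge stays blocked.

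Several of our tools come from elsewhere. Spending a small increase in edge probabilities is the sprinkling method of percolation theory, which Grimmett and Marstrand [7] use to overcome bad news left by an earlier exploration. Theorem 1 is a counterpart, for optimal values, of the exponential decay of subcritical clusters, and is closest in spirit to Vanneuville's proof [8]. Recursion through intermediate vertices follows Savitch [9] and Chekuri and Pál [10]. Nested sampling follows Kearns, Mansour and Ng [11]. The doubling analysis in Theorem 6 is standard, as in [12].

**Outline.** The planner splits a long search into short ones, each of which only has to deliver one promising waypoint. Two things could go wrong. The optimal policy might depend on many discovered locations, none of which is promising alone. Theorems 1 and 2 exclude this. Also, reaching a waypoint might reveal the very blockages that make it useless. Theorem 3 controls this.

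## 2 The Proofs

Fix a travel budget $B>0$, an integer $1\le H\le n$ and an accuracy $\alpha_0\in(0,1]$. The *toll* of an edge is 0 if its length is less than $B/H$, and 1 otherwise.

An *exploration* from $v$ grows a tree whose nodes are located at vertices. Its root is at $v$ and is already entered. It has two kinds of steps.

- It may *test* an edge $\{a,a'\}$ from an entered node at $a$. If the edge is open, a child node is created at $a'$.
- It may *enter* a node, paying the toll of the edge to its parent.

A vertex is *reached* if some node is located at it. The exploration has *radius* at most $R$ if, in every test, the tree path to the node plus the tested edge has length at most $R$. Section 2.2 converts explorations into travel.

We use the following constants, where $L$ is the least positive integer with $2^L\ge nNL/\eta$:

$$M=\lceil 2^{40}L^7/\varepsilon^4\rceil,\qquad N=4M,\qquad \eta=\frac{\alpha_0}{12n(Mn)^8},$$

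$$\gamma=\frac{\varepsilon}{2NL},\qquad C=\frac{2L}{\gamma},\qquad \Lambda=\frac{2^{25}N^6L^7}{\varepsilon^4}.$$

Thus $L=O(\log(n/\varepsilon\alpha_0))$. Let $k$ be the least positive integer with $M^k\ge H$. Then $k\le L$. Since $\Lambda(N+1)\le M^8$,

$$\Lambda^k(N+1)^k\le (MH)^8. \tag{1}$$

A call with accuracy $\alpha$ sets $\mu=\alpha/(2N^2)$ and lets $\theta$ be the largest power of two not exceeding $\mu/C$. Its *scales* are $x=\theta,2\theta,\dots,1$. It also uses

$$D=\frac{\varepsilon\theta}{16L},\qquad y_x=\frac{\varepsilon x}{8L},\qquad \alpha_x=\frac{D}{128\,CNL\,x}.$$

The product $\beta=y_x\alpha_x$ does not depend on $x$. Substitution gives

$$\beta\ \ge\ \frac{\varepsilon^4\alpha}{2^{20}N^5L^7}\ \ge\ \frac{24N\alpha}{\Lambda}. \tag{2}$$

Each of $\theta,D,\alpha_x$ lies in $[\beta,1]$. The accuracy therefore falls by a factor of at most $\Lambda$ at each of the $k$ levels of recursion. By (1), in every call at a level $\ell\ge 1$ there are at most $L$ scales, and

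$$\min(D,\alpha_x)\ge12n\eta,\qquad 2D\le y_x\le x/8,\qquad e^{-L}\le \eta/(nNL). \tag{3}$$

The pseudocode follows three conventions.

1. Every test updates the current belief $p$. Ties are broken by a fixed rule.
2. Probabilities are estimated by simulation, which leaves $p$ unchanged.
3. Probe shares the arguments of the Try that calls it. $\hat A(p,z)$ is the estimated probability that Try$(\ell,j-1,z,X,\alpha)$ succeeds when started with belief $p$.

```
procedure Sweep(v, X)
 1  in order of distance, enter every vertex within distance B of v along
    open toll-free edges, and test its edges subject to radius B;
 2  return a reached vertex of X, or fail if there is none;

procedure Find(ℓ, v, X, α)
 3  if ℓ = 0 return Sweep(v, X), otherwise return Try(ℓ, N, v, X, α);

procedure Try(ℓ, j, v, X, α)
 4  if j = 0 return Sweep(v, X);
 5  repeat n² times
 6     for each scale x
 7        Y_x = the set of all vertices;
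 8        while Probe(x, Y_x) refutes some u in Y_x with estimated
          probability above 2η, remove u from Y_x;
 9     choose x such that Find(ℓ-1, v, Y_x, α_x) has estimated success
       probability at least 3α_x/4; fail if there is no such x;
10     run Probe(x, Y_x); if it returns a waypoint z
11        enter z; if Try(ℓ, j-1, z, X, α) returns a vertex, return it;
12  fail;

procedure Probe(x, Y)
13  debt = 0; run Find(ℓ-1, v, Y, α_x) with the following two additions
14     at the start and after each test: if a vertex z reached in this probe
       has Â(p, z) ≥ y_x, stop and return as waypoint one maximizing Â(p, z);
15     before testing an undetermined edge e toward a':
       if Â(p^{e+}, a') ≥ y_x, add p_e · Â(p^{e+}, a') to debt;
16  if Find returned u and debt ≤ x/8, declare u refuted;
```

Figure 1: The Find function

A call *succeeds* if it returns a vertex, which is then a reached vertex of its target set. Until Lemma 4 we assume that the estimates are *accurate*: they are fixed functions of their arguments and lie within $\eta$ of the true probabilities.

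We now define the values with which Find is compared. A *search* is a possibly randomized exploration of radius at most $B$ that tests no edge twice. A *class* $(X,T,\lambda,\sigma)$ consists of the searches that pay at most $T$ tolls, with payoff

$$\mathbf 1[\text{a vertex of }X\text{ is reached}]-\lambda\cdot(\text{tolls paid}).$$

Let $V(p,v)\in[0,1]$ be the largest expected payoff of such a search from $v$ when the edges are drawn from $p{\downarrow}\sigma$. For a partly executed search, let $F$ be the largest expected final payoff of any continuation within the class, with the untested edges drawn from $p{\downarrow}\sigma$. Initially $F=V(p,v)$. The planner never computes $V$ or $F$.

A search tests no edge twice. So replacing some of its tests by private coins with the same probabilities does not change the law of its run. We call this *simulating* those tests.

### 2.1 Find Function

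#### 2.1.1 Low-level Properties

**Lemma 1** *Let $q^-$ be obtained from a probability $q$ by dividing its odds by $e^\sigma$, and let $0\le\xi\le\sigma$. If $Z$ is Bernoulli$(q^-)$, then $E\,e^{\xi(Z-q)}\le1$. If $Z$ is Bernoulli$(q)$, then $E\,e^{-\xi(Z-q^-)}\le1$.*

**Proof:** If $q\in\{0,1\}$, then $q^-=q$ and the claim is trivial. Otherwise, in the first case, the derivative of $\log E\,e^{\xi Z}$ is the probability whose odds are $e^\xi$ times those of $q^-$. This is at most $q$ for $\xi\le\sigma$, so $\log E\,e^{\xi Z}\le\xi q$. The second case is the first applied to $1-Z$. ■

**Lemma 2** *Fix a class.*

*(a) $V(p,u)$ is non-decreasing in each $p_e$ and non-increasing in $\sigma$.*

*(b) Let $e=\{a,a'\}$ be undetermined, and let $\Delta=V(p^{e+},u)-V(p^{e-},u)$. Then*

$$0\le\Delta\le\max\{V(p,a),\,V(p^{e+},a')\}.$$

*If testing $e$ gives the outcome $Z\in\{0,1\}$ and the belief $p'$, then*

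$$V(p',u)\ge V(p,u)+\big(Z-(p{\downarrow}\sigma)_e\big)\Delta.$$

*(c) In a world drawn from $p$, the value of $u$ at the current belief is a submartingale under any sequence of tests.*

**Proof:** (a) A search facing better probabilities can treat each open edge as blocked with a suitable probability. It never enters the extra nodes, and they cannot lower its payoff.

(b) By (a), $\Delta\ge0$. Take an optimal search from $u$ under $p^{e+}$. Divide its steps into those below the node created by testing $e$, if there is one, and the rest. Omit the entry of that node. The payoff is at most the sum of the payoffs of the two parts.

The rest, with $e$ and the first part simulated, is a search from $u$ under $p^{e-}$. Given the history up to the test of $e$, the first part is a search from $a$ or $a'$ that does not test $e$. Hence $\Delta\le\max\{V(p^{e-},a),V(p^{e-},a')\}$, and (a) gives the stated bound.

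The expected payoff of a fixed search is linear in the probability of $e$. Therefore $V(p,u)\le V(p^{e-},u)+(p{\downarrow}\sigma)_e\Delta$, whereas $V(p',u)=V(p^{e-},u)+Z\Delta$.

(c) This follows from (b), since $EZ=p_e\ge(p{\downarrow}\sigma)_e$. ■

**Lemma 3** *Fix a class and a belief $p$. Entering a node does not increase $F$. A test of $e$ toward $a'$ with outcome $Z$ changes $F$ to a value*

$$F'\le F+\big(Z-(p{\downarrow}\sigma)_e\big)\Delta,$$

*where $\Delta$ is determined before the outcome and $0\le\Delta\le V(p,a')$.*

**Proof:** The first claim holds because $F$ is a maximum over continuations. Let $F^+$ and $F^-$ be the values after the two outcomes, and let $\Delta=F^+-F^-$. A new node can be ignored, so $\Delta\ge0$. Making this test is one possible continuation, so $F\ge F^-+(p{\downarrow}\sigma)_e\Delta$. This gives the displayed inequality.

Now divide an optimal continuation after the open outcome as in Lemma 2. The steps below the new node form a search from $a'$. The other steps form a continuation after the blocked outcome. Thus $F^+\le V(p,a')+F^-$. ■

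#### 2.1.2 Main Theorems

The first theorem bounds the price of forgetting. $F$ makes use of every outcome seen so far, whereas $V(p,z)$ keeps only the location $z$.

**Theorem 1** *Let a search of the class $(X,T,\lambda,\sigma)$ run in a world drawn from $p{\downarrow}(\sigma+\gamma)$. Then $F$ is a supermartingale. Moreover, for every $y>0$, the following event has probability at most $e^{-\gamma(C-1)}\le e^{-L}$: at some time $F\ge Cy$, although every vertex $z$ reached so far has $V(p,z)\le y$.*

**Proof:** In Lemma 3 we now have $EZ\le(p{\downarrow}\sigma)_e$, so $F$ is a supermartingale.

Let $\Phi=e^{\gamma F/y}$ until a vertex of value above $y$ is reached, and let $\Phi=0$ from then on. Initially $\Phi\le e^\gamma$, and entries do not increase $\Phi$.

Consider a test toward $a'$. If $V(p,a')>y$, the open outcome makes $\Phi$ zero and the blocked outcome does not increase $F$. If $V(p,a')\le y$, then $\xi=\gamma\Delta/y\le\gamma$, and by Lemmas 1 and 3 the expectation of $\Phi$ does not increase.

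So $\Phi$ is a non-negative supermartingale. It reaches $e^{\gamma C}$ with probability at most $e^{\gamma-\gamma C}$. ■

A binary tree of height $h$, with $p_e=1/2$ and the leaves as targets, illustrates why the margin is needed. Every vertex in the upper half connects down to a leaf with probability $O(1/h)$. Yet with probability of order $1/h$, the root's cluster has order $h$ vertices at mid-height, and together they give a constant chance of success.

For a call at level $\ell\ge1$ with target set $X$ and accuracy $\alpha$, put $b=M^{\ell-1}$. For $0\le j\le N$, let $V_j$ be the value of the class $(X,jb,\lambda_j,\sigma_j)$, where

$$\lambda_j=j\mu/b,\qquad \sigma_j=\varepsilon/2+\big((\ell-1)N+j\big)\gamma .$$

Note that $\varepsilon/2\le\sigma_j\le\varepsilon$.

**Theorem 2** *Let $1\le j\le N$ and suppose $V_j(p,v)>D$. Then there are a scale $x$ and a search from $v$ that pays at most $4(b-1)$ tolls and, under $p{\downarrow}\sigma_j$, reaches the set*

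$$X_x=\{z: V_{j-1}(p,z)\ge x\}$$

*with probability at least $2\alpha_x$.*

**Proof:** Take a deterministic search attaining $V_j(p,v)$. Its *prefix* consists of the steps before it pays its $b$-th toll, or of all its steps if it pays fewer. Every node that exists at the end of the prefix is the root of a *family*. Each later node belongs to the family of its parent, and each later step belongs to the family of the node at which it is made.

A family, without the entry of its root, is a search from that root, with the tests of the other families acting as private coins. The $b$-th toll of the run pays for entering a root, so this search pays at most $(j-1)b$ tolls. It therefore belongs to the class of $V_{j-1}$, and it runs under the shift $\sigma_{j-1}+\gamma$. Given the prefix, Theorem 1 applies to it.

Call a family *large* if it pays at least $b$ tolls after the prefix, counting the entry of its root. There are at most $N$ large families. The *early part* of a large family ends just before its $b$-th toll. The early part of any other family is the whole family.

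Call a family *counted* if it is large. If some family that is not large contains a node in $X$, count one such family as well. For a counted family $f$, let $h_f$ be the largest value of $V_{j-1}(p,\cdot)$ on its early part. Let $K_x$ be the number of counted families with $h_f\ge x$.

We first bound $V_j(p,v)$ in terms of the $K_x$. Since $(\lambda_j-\lambda_{j-1})b=\mu$, the payoff of the whole search is at most

$$\mathbf 1[\text{a family that is not large is counted}]+\sum_{f\text{ large}}\big(\text{payoff of }f\text{ in the class of }V_{j-1}\ -\ \mu\big).$$

Let $F_f$ be the value of $F$ for a large family at the end of its early part. That moment is a stopping time, $F$ is a supermartingale, and the final payoff is at most the final value of $F$. So replacing the payoff of $f$ by $F_f$ does not lower the expectation of the display.

Apply Theorem 1 to each of the at most $n^2$ families, with $y$ equal to each scale. Outside an event of probability $n^2Le^{-L}$, every large family satisfies the following.

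- If $h_f\le\theta$, then $F_f\le C\theta\le\mu$.
- If $h_f>\theta$, then $F_f\le 2Ch_f$.

A counted family that is not large has $h_f=1$. Hence every counted family contributes at most $4C\sum_x x\,\mathbf 1[h_f\ge x]$. By (3), the exceptional event contributes at most $(N+1)n^2Le^{-L}\le D/2$. It follows that

$$D/2\le 4C\sum_x x\,EK_x,$$

so some scale $x$ has $EK_x\ge D/(8CLx)$.

We now construct the short search. It performs the prefix and then selects each family independently with probability $1/(4N)$. It performs the early parts of the selected families and simulates everything else. It stops if it is about to exceed $4(b-1)$ tolls. The complete simulated run has the original law and is independent of the selection.

Fix this run and a counted family $f$ with $h_f\ge x$. Consider the event that $f$ is selected, no other counted family is selected, and the early parts of the other selected families pay at most $2(b-1)$ tolls.

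The second condition fails with probability at most $1/4$. The third cannot fail if $b=1$. If $b\ge2$, the expected number of these tolls is at most $b/4$, so it fails with probability at most $b/(8(b-1))\le1/4$. Both conditions are independent of the selection of $f$. The event thus has probability at least $1/(8N)$.

On this event the whole early part of $f$ is performed within the toll limit, so $X_x$ is reached. These events are disjoint for different $f$. Therefore $X_x$ is reached with probability at least

$$\frac{EK_x}{8N}\ge \frac{D}{64\,CNLx}=2\alpha_x.\qquad ■$$

The planner cannot compute $X_x$. The next theorem shows that the sets $Y_x$ always contain it.

**Theorem 3** *Suppose that Try$(\ell,j-1,z,X,\alpha)$ succeeds with probability at least $V_{j-1}(p',z)-D$ for every vertex $z$ and every belief $p'$ that tests can produce. If $V_{j-1}(p,u)\ge x$, then for every $Y$, Probe$(x,Y)$ started with belief $p$ refutes $u$ with probability at most $e^{-L}$.*

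**Proof:** Write $V=V_{j-1}$ and $y=y_x$. By the hypothesis and (3),

$$V\le\hat A+D+\eta\le 2\max(\hat A,y). \tag{4}$$

Let $p'$ be the current belief and let $W=V(p',u)+2\cdot\text{debt}$. Let $\Phi=e^{-\varepsilon W/(4y)}$ until line 14 stops the probe, and let $\Phi=0$ from then on. Tests of determined edges do not change $W$.

Consider a test of an undetermined edge $e$ from $a$ toward $a'$, and let $\Delta$ be as in Lemma 2(b). The probe has reached $a$ and has not stopped, so $V(p',a)\le2y$ by (4). There are two cases.

If $\hat A(p'^{\,e+},a')<y$, then $\Delta\le2y$. Put $\xi=\varepsilon\Delta/(4y)\le\varepsilon/2\le\sigma_{j-1}$. By Lemmas 1 and 2(b), the expectation of $\Phi$ does not increase.

If $\hat A(p'^{\,e+},a')\ge y$, then $\Delta\le2\hat A(p'^{\,e+},a')$. The open outcome stops the probe. The blocked outcome lowers $V(p',u)$ by at most $p_e\Delta$, which is at most twice the amount added to the debt. In either event $\Phi$ does not increase.

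Thus $\Phi$ is a non-negative supermartingale, and initially $W\ge x$. If $u$ is refuted, then $u$ was reached and line 14 never stopped the probe. In that case $W\le2y+x/4\le x/2$ at the end. This has probability at most $e^{-\varepsilon x/(8y)}=e^{-L}$. ■

#### 2.1.3 Correctness

Let $T_0=0$ and $T_\ell=4M^\ell$ for $\ell\ge1$. Let $U_\ell(p,v,X)$ be the value of the class $(X,T_\ell,0,\varepsilon/2+\ell N\gamma)$.

**Theorem 4** *With accurate estimates, Find$(\ell,v,X,\alpha)$ started with belief $p$ has the following properties.*

1. *It succeeds with probability at least $U_\ell(p,v,X)-\alpha$.*
2. *Its expected number of tolls is at most $\Lambda^\ell/\alpha$ times its probability of success.*
3. *Its radius is at most $(N+1)^\ell B$.*

**Proof:** We use induction on $\ell$. Sweep pays no tolls, has radius at most $B$, and reaches every vertex that a toll-free search could reach in the same world. With Lemma 2(a), this settles $\ell=0$.

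Let $\ell\ge1$. The third property holds because a tree path consists of at most $N$ paths of level $\ell-1$ followed by one path of Sweep. For the other two we prove the following by induction on $j$.

(i) Try$(\ell,j,v,X,\alpha)$ succeeds with probability at least $V_j(p,v)-D$.

(ii) Its expected number of tolls is at most $24j\Lambda^{\ell-1}/\beta$ times its probability of success.

For $j=0$ these are again properties of Sweep. Let $j\ge1$.

*One iteration.* Condition on the belief at the start of an iteration in which line 9 chooses $x$. Let $q$ be the success probability of the uninterrupted Find$(\ell-1,v,Y_x,\alpha_x)$. By line 9 and (3), $q\ge\alpha_x/2$. After line 8, the probability that the probe refutes any vertex is at most $3n\eta\le q/2$.

Let $J$ be the value of $\hat A$ at the waypoint returned, and let $J=0$ if there is none. A waypoint is returned with probability at most $EJ/y_x$. A test that adds to the debt has the open outcome with probability $p_e$, and the probe then stops with $J\ge\hat A(p^{e+},a')$. Hence $E[\text{debt}]\le EJ$.

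In any world where the uninterrupted Find succeeds, the probe returns a waypoint, or ends with debt above $x/8$, or refutes a vertex. Therefore

$$q/2\le EJ/y_x+8\,EJ/x\le2\,EJ/y_x.$$

Given a waypoint, line 11 succeeds with probability at least $J-\eta\ge J/2$. So the iteration succeeds with probability

$$\rho\ge y_xq/8. \tag{5}$$

*Proof of (ii).* By the second property at level $\ell-1$ and by (5), the probe and the entry of the waypoint pay in expectation at most

$$\Lambda^{\ell-1}q/\alpha_x+1\le3\Lambda^{\ell-1}q/\alpha_x\le24\Lambda^{\ell-1}\rho/\beta$$

tolls. By (ii) for $j-1$, the call on line 11 pays at most $24(j-1)\Lambda^{\ell-1}\rho/\beta$ in expectation. Successes in different iterations are disjoint events, so summing over the iterations proves (ii).

*Proof of (i).* An iteration that tests no undetermined edge behaves identically in every world, so by (5) it succeeds. At most $m<n^2$ iterations can therefore fail, and Try can fail only on line 9.

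Suppose the current belief $p'$ has $V_j(p',v)>D$, and let $x$ be the scale given by Theorem 2. By (i) for $j-1$, Theorem 3 applies. Every $u\in X_x$ then has estimated probability of refutation at most $e^{-L}+\eta\le2\eta$, whatever the current $Y_x$. So $Y_x\supseteq X_x$ after line 8.

We have $4(b-1)\le T_{\ell-1}$ and $\sigma_j\ge\varepsilon/2+(\ell-1)N\gamma$. Theorem 2 and Lemma 2(a) thus give $U_{\ell-1}(p',v,Y_x)\ge2\alpha_x$. By the first property at level $\ell-1$, the Find on line 9 has success probability at least $\alpha_x$. Its estimate is at least $3\alpha_x/4$, so line 9 does not fail.

Consequently $V_j(p_{\rm end},v)\le D$ whenever Try fails, where $p_{\rm end}$ is the final belief. By Lemma 2(c),

$$V_j(p,v)\le E\,V_j(p_{\rm end},v)\le P(\text{success})+D.$$

This is (i). The error $D$ does not accumulate with $j$.

Finally take $j=N$. Since $Nb=T_\ell$ and $\lambda_NT_\ell=\alpha/2$, we have $V_N\ge U_\ell-\alpha/2$. As $D\le\alpha/2$, (i) gives the first property. By (2), (ii) gives the second. ■

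**Lemma 4** *The estimates can be computed so that all of them are accurate with probability at least $1-\alpha_0/n$. Whether or not they are accurate, Find$(k,s,\{t\},\alpha_0)$ has radius at most $(N+1)^kB$ and takes time $2^{O(L^2N)}$.*

**Proof:** For each pair $(\ell,j)$ draw two independent lists of $S$ worlds from the initial belief. To simulate under a later belief, overwrite the edges that it determines. The first list estimates $\hat A$ and the probabilities on line 9. The second estimates those on line 8.

Order the lists by $\ell$, then by $j$, and then first before second. The events estimated with a list depend only on earlier lists, so they are fixed once we condition on those.

An argument consists of one of at most $3^m$ beliefs, at most two vertex sets, at most two vertices, a scale, and one of at most $L^k$ accuracies. By Hoeffding's inequality and a union bound over all arguments and lists, $S=O((n^2+L^2)/\eta^2)=2^{O(L)}$ suffices.

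The bound on the radius did not use accuracy. During a probe the belief changes at most $m$ times, so only polynomially many distinct values of $\hat A$ are needed. A call of Try therefore makes $2^{O(L)}$ real or simulated calls of Try$(\ell,j-1,\dots)$ and Find$(\ell-1,\dots)$. The recursion has depth $O(kN)$, and $k\le L$. ■

### 2.2 Main Function

```
procedure Phase(B, H, ε, α)
 1  set α₀ = α/2, compute the constants, and draw the lists of Lemma 4;
 2  run Find(k, s, {t}, α₀); if it succeeds, walk to t;

procedure Main(ε)
 3  H = ⌈n^(1/9)⌉;
 4  for i = 0, 1, 2, ... until t is reached
 5     B_i = 2^i · (the smallest edge length); Phase(B_i, H, ε, 1/8);
```

Figure 2: The Main function

The belief records only the tests made by Find, and it is carried from one phase to the next. Anything else the agent happens to see is ignored. Let $U_B(p)$ be the value at $s$ of the class $(\{t\},H,0,\varepsilon)$.

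**Lemma 5** $U_B(p)\ge f^*(p{\downarrow}\varepsilon,B)$.

**Proof:** Follow any policy for as long as its travel is at most $B$. When it first visits a vertex, enter that vertex through the edge the policy used, and test the edges it sees there for the first time. If such a test would violate the radius $B$, simulate it instead. The policy cannot use that edge for a first visit within its budget.

The result is a search. The edges through which it enters vertices have total length at most $B$, so it pays at most $H$ tolls. It reaches $t$ whenever the policy does so within the budget. ■

**Theorem 5** *Let $\varepsilon,\alpha\in(0,1]$, $B>0$ and $1\le H\le n$. There is $Q=(\log(n/\alpha)/\varepsilon)^{O(1)}$ such that Phase$(B,H,\varepsilon,\alpha)$ takes time $2^Q$ and reaches $t$ with probability at least*

$$U_B(p)-\alpha\ \ge\ f^*(p{\downarrow}\varepsilon,B)-\alpha.$$

*Otherwise it leaves the agent at $s$. Its expected travel is at most $(QH^8/\alpha+2n/H)B$. If all lengths are 1 and $B=H$, its expected number of moves is at most $QH^9/\alpha$.*

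**Proof:** We have $T_k\ge H$ and $\varepsilon/2+kN\gamma\le\varepsilon$, so $U_k(p,s,\{t\})\ge U_B(p)$. The claims about time and probability follow from Theorem 4 and Lemmas 4 and 5.

It remains to carry out the exploration physically. Call a connected component of the open toll-free edges a *region*. The agent first tours the region of $s$ depth-first. Whenever Find enters a node at an unvisited vertex, the agent walks there along the tree path, tours its region, and returns to $s$. It thus knows the outcome of every test.

Such a trip is needed only when a toll is paid, and there are at most $n$ trips. Each region is toured at most once, so the tours cost at most $2nB/H$ in total. With unit lengths and $B=H$ there are no toll-free edges, and the tours cost nothing.

Put $R=(N+1)^kB$. Each trip costs at most $2R$, and the last walk to $t$ costs at most $R$. By Theorem 4 and Lemma 4, the expected number of trips is at most $\Lambda^k/\alpha_0+1$. By (1), this travel has expectation at most

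$$5R\Lambda^k/\alpha_0\le10(MH)^8B/\alpha.\qquad ■$$

**Theorem 6** *On every undirected graph with independent edges and a surely open $s$–$t$ path, and for every $\varepsilon\in(0,1]$, Main$(\varepsilon)$ reaches $t$ with probability 1 at expected cost at most*

$$n^{8/9}\,(\log n/\varepsilon)^{O(1)}\;w^*(p{\downarrow}\varepsilon).$$

*Its expected computation time is $2^{(\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

**Proof:** Let $c^*$ be the random cost of an optimal policy under $p{\downarrow}\varepsilon$, and let $w=Ec^*$. Let $u_i$ be the probability that phases $0,\dots,i$ all fail, with $u_{-1}=1$. Let $p^{(i)}$ be the belief at the start of phase $i$, or the final belief if an earlier phase succeeded. By Theorem 5, Lemma 2(c) and Lemma 5,

$$\begin{aligned}
u_i&\le u_{i-1}/8+E\big[1-U_{B_i}(p^{(i)})\big]\\
&\le u_{i-1}/8+1-U_{B_i}(p)\\
&\le u_{i-1}/8+P(c^*>B_i).
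\end{aligned}$$

Let $\Sigma$ be any partial sum of $\sum_{i\ge0}B_iu_{i-1}$. We have $B_0\le w$ and $\sum_{i:B_i<c^*}B_i\le2c^*$. Hence

$$\Sigma\le B_0+\Sigma/4+2\sum_iB_iP(c^*>B_i)\le\Sigma/4+5w,$$

so $\Sigma\le7w$. In particular $u_i\to0$.

Given that phase $i$ starts, its expected travel is at most $n^{8/9}(\log n/\varepsilon)^{O(1)}B_i$, by Theorem 5 and the choice of $H$. This proves the bound on cost.

Once $B_i$ exceeds the total length of the edges, the surely open path gives $U_{B_i}=1$, and each further phase succeeds with probability at least $7/8$. The expected number of phases is therefore polynomial in the input length. ■

The last result compares the planner with the optimum of the very instance on which it runs.

**Corollary 1** *Take any instance as in Theorem 6, let $\kappa$ be the ratio of its largest to its smallest edge length, and let $r,\zeta\in(0,1]$. Draw one number $\sigma$ uniformly from $[0,r]$, and let the true belief be $\tilde p=p{\downarrow}\sigma$. Run Main on $\tilde p$ with $\varepsilon=\zeta r/\log_2(n\kappa)$. With probability at least $1-\zeta$ over $\sigma$, its expected cost is at most*

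$$n^{8/9}\big(\log(n\kappa)/(\zeta r)\big)^{O(1)}\,w^*(\tilde p).$$

*If $\kappa$ is polynomial in $n$ and $1/r$ and $1/\zeta$ are polylogarithmic, the ratio is $n^{8/9}\,\mathrm{polylog}\,n$ and the expected time is quasi-polynomial.*

**Proof:** Let $g(\sigma)=\log_2w^*(p{\downarrow}\sigma)$. This function is non-decreasing, because a policy can treat open edges as blocked. The optimum lies between the smallest edge length and $n$ times the largest, so $g$ varies by at most $\log_2(n\kappa)$. Hence

$$\int_0^r\big(g(\sigma+\varepsilon)-g(\sigma)\big)\,d\sigma\le\varepsilon\log_2(n\kappa)=\zeta r.$$

By Markov's inequality, $w^*(\tilde p{\downarrow}\varepsilon)\le2w^*(\tilde p)$ with probability at least $1-\zeta$. Theorem 6 now gives the claim. ■

## References

[1] M. Likhachev and A. Stentz. PPCP: The Proofs. See also: Probabilistic planning with clear preferences on missing information, *Artificial Intelligence*, 2009.

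[2] I. Chatterjee, T. Kusnur and M. Likhachev. Fast bounded suboptimal probabilistic planning with clear preferences on missing information. *SoCS*, 2021.

[3] C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science* 84, 1991.

[4] E. Nikolova and D. R. Karger. Route planning under uncertainty: the Canadian traveller problem. *AAAI*, 2008.

[5] D. Fried, S. E. Shimony, A. Benbassat and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 2013. arXiv:1207.4710.

[6] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[7] G. R. Grimmett and J. M. Marstrand. The supercritical phase of percolation is well behaved. *Proceedings of the Royal Society A* 430, 1990.

[8] H. Vanneuville. Exponential decay of the volume for Bernoulli percolation via stochastic comparison. Preprint, 2023.

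[9] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 1970.

[10] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS*, 2005.

[11] M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[12] S. Im, V. Nagarajan and R. van der Zwaan. Minimum latency submodular cover. *ICALP*, 2012.
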